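# The fixed-connectivity solution of a chaotic neural network by counting degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wakhloo recently expressed the correlation and response functions of a large nonlinear random network in terms of one fixed realization of its synapses. The result is a Wick formula, together with the covariance formulae conjectured by Shen and Hu. We give a short proof with the same error exponents. Like the original, it works order by order about the stationary mean-field solution. We divide the mean-field counterterm among the synapses and expand in sets of distinct synapses. The size of a diagram can then be read off from its vertex degrees, and only disjoint paths survive. Paths involve only two-point averages, so they can be evaluated in a Gaussian theory, where the formulae are exact.

## I. Introduction

A standard model of chaotic neural activity is the network [1]

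$$
\partial_t x_i=-x_i+\sum_{j=1}^N J_{ij}\,\phi(x_j)+\xi_i , \tag{1}
$$

with random synapses $J_{ij}$ of variance $\sigma^2/N$ and Gaussian inputs $\xi_i$. Dynamical mean-field theory replaces each neuron by the process

$$
\partial_t x=-x+\eta+\xi,\qquad \Delta(t-s)=\sigma^2\langle\phi(x(t))\,\phi(x(s))\rangle_0 , \tag{2}
$$

where $\eta$ is a centered Gaussian process with autocovariance $\Delta$, independent of $\xi$.

This description forgets which matrix $J$ was drawn, so it cannot give the covariance of two particular neurons. Shen and Hu [2] conjectured a formula for that covariance at fixed $J$. Wakhloo [3] obtained it as a special case of a formula for all correlation and response functions of fixed order.

The proof in Ref. [3] uses diagrams in which a synapse may occur many times. It orders them along Eulerian trails and selects the planar ones with ribbon graphs. It then classifies their symmetries to cancel "rainbows" against counterterms, and resums the remaining chains with a lemma on matrix products without repeated indices.

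Two other treatments have appeared. Clark [4] gives a cavity derivation, which rests on Gaussianity and decoupling properties derived under an assumption that certain limits commute. Wakhloo and Mizera [5] treat a wider class of models. Their short cavity argument for the two-point functions assumes that errors do not add coherently, and they return to an order-by-order diagrammatic expansion for the complete derivation.

Here we make two changes to the approach of Ref. [3]. First, each synapse receives its own share of the counterterm and occurs at most once in a diagram. The cancellation becomes a one-line identity, and the power counting becomes a sum over vertices. Second, we never resum the restricted chains. We apply the same power counting to a Gaussian theory, which has the same leading diagrams and can be solved exactly. None of the combinatorial steps listed above is needed, and we use no lemma from Refs. [3–5].

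Several ingredients are borrowed. The starting series is that of Ref. [3], as are the observations that parity, causality and self-consistency remove diagrams and that chains dominate. Expanding a product over bonds is Mayer's method [6], which Aizenman, Lebowitz and Ruelle [7] applied to a spin glass at fixed couplings. The moment count in Lemma 2 is standard for graph polynomials of random matrices [8, 9]. The idea of an equivalent linear network comes from Refs. [2, 4].

Section II states the result and Sec. III defines the diagrams. Section IV outlines the proof, which is given in Sec. V. The Appendix checks that the time integrals converge.

## II. Summary of results

The $J_{ij}$ are i.i.d. with mean zero and variance $\sigma^2/N$. Every moment of $X_{ij}=\sqrt N J_{ij}$ is bounded uniformly in $N$, and the $X_{ij}$ need not be Gaussian. The inputs are independent, centered, stationary Gaussian processes with autocovariance $G$, which may be white or zero. We fix a stationary solution of Eq. (2) in which $x$ has finite variance. We write $\langle\cdot\rangle$ for the network average at fixed $J$, $\langle\cdot\rangle_0$ for the mean-field average, and $\langle\cdot\rangle_J$ for the average over synapses.

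The function $\phi$ and the functions $g_\mu$ below are odd. We take them to be smooth with polynomially bounded derivatives. This serves only to make the time integrals converge, which Ref. [3] takes for granted. The proof applies to any other odd functions for which they converge.

Let $\tilde x_i(t)$ stand for $\delta/\delta\xi_i(t)$, acting on all other factors in an average, and let $\phi_i(t)=\phi(x_i(t))$. A *local observable* $F$ is a finite product of factors $g_\mu(x(t_\mu))$ and $\tilde x(t_\mu)$. It is *even* or *odd* according to the number of factors, and $F_a$ denotes such an observable at site $a$. After collecting factors by site, any correlation or response function has the form $\langle\mathcal O\rangle$ with

$$
\mathcal O=\prod_{a\in E\cup W}F_a .
$$

Here $E$ and $W$ are the sets of sites that carry even and odd observables. Different sites may carry different observables.

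**Meaning of the estimates.** Correlation functions are expanded about the mean-field solution. To keep track of the order, replace $J$ by $\lambda J$ and $G$ by $G+(1-\lambda^2)\Delta$. At $\lambda=0$ the neurons are independent copies of Eq. (2), and at $\lambda=1$ we recover Eq. (1). Each correlation function is then a formal power series in $\lambda$, given by Eq. (9) below.

For a series $Y=\sum_n\lambda^nY_n$, we write $Y=O(N^{-\alpha})$ if

$$
\langle |Y_n|^p\rangle_J^{1/p}\le c_{n,p}\,N^{-\alpha}\qquad\text{for all } n \text{ and all even } p,
$$

with constants independent of $N$, the sites and the external times. By Hölder's inequality, such estimates can be multiplied.

With $p=2$, this is the sense in which Ref. [3] proves its formulae: it bounds the mean square of each diagram and sums the leading ones. Neither that proof nor ours bounds the remainder uniformly in $n$. Setting $\lambda=1$ in the error terms therefore has the same formal status in both.

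**Mean-field data.** Let $r(t)=e^{-t}$ for $t>0$ and $r(t)=0$ for $t\le0$, and let $\gamma=\langle\phi'(x)\rangle_0$. For an odd observable $F$, define

$$
\begin{aligned}
R(t-s)&=\langle\phi(t)\tilde x(s)\rangle_0=\gamma\, r(t-s), & C(t-s)&=\langle\phi(t)\phi(s)\rangle_0,\\
D(s)&=\langle F\,\tilde x(s)\rangle_0, & P(s)&=\langle F\,\phi(s)\rangle_0 .
\end{aligned}
$$

Define $D'$ and $P'$ in the same way for a second odd observable $F'$. We regard $R,C,\Delta$ as convolution operators and $D,P$ as row vectors indexed by time. The symbol $\top$ transposes both sites and times. Put

$$
U=\sum_{k\ge0}(\lambda RJ)^k=(I-\lambda RJ)^{-1},\qquad M=\lambda JU,
$$

and define the $N\times N$ matrix

$$
\Gamma=\langle FF'\rangle_0\,I+DMP'^{\top}+PM^{\top}D'^{\top}+D\big(MCM^{\top}-\lambda^2U\Delta U^{\top}\big)D'^{\top}. \tag{3}
$$

**Theorem** (Wakhloo [3]). *For an even local observable $F$,*

$$
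\langle F_a\rangle=\langle F\rangle_0+O(N^{-1/2}). \tag{4}
$$

*For odd local observables $F$ and $F'$,*

$$
\langle F_aF'_b\rangle=\Gamma_{ab}+\begin{cases}O(N^{-1}),&a\ne b,\\ O(N^{-1/2}),&a=b.\end{cases} \tag{5}
$$

*In general, $\langle\mathcal O\rangle=0$ if $|W|$ is odd, and otherwise*

$$
\langle\mathcal O\rangle=\prod_{e\in E}\langle F_e\rangle\sum_{\pi}\ \prod_{\{a,b\}\in\pi}\langle F_aF_b\rangle+O\big(N^{-|W|/4-1/2}\big), \tag{6}
$$

*where $\pi$ runs over the partitions of $W$ into pairs.*

For $m$ distinct sites with one factor each, Eq. (6) is Wick's rule with error $O(N^{-m/4-1/2})$.

In frequency space, $R=\gamma/(1+i\omega)$. Let $C_0^x$ be the mean-field autocovariance of $x$. Equation (5) gives the covariance and response matrices of $\phi$ and $x$:

$$
\begin{aligned}
\mathbf C^\phi&\simeq C\,(1-\lambda^2\sigma^2|R|^2)\,UU^\dagger,\\
\mathbf C^x&\simeq\frac{(C-\gamma^2C_0^x)\,MM^\dagger+\big[G+(1-\lambda^2)\Delta\big]UU^\dagger}{1+\omega^2},
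\end{aligned} \tag{7}
$$

$$
\mathbf R^\phi\simeq R\,U,\qquad \mathbf R^x\simeq \frac{U}{1+i\omega}. \tag{8}
$$

The errors are those of Eq. (5). They hold in the time domain, and also at every frequency if $C_0^x$ is integrable. At $\lambda=1$, Eqs. (7) and (8) are the Shen–Hu formulae and the response formulae of Ref. [3]. The series for $U$ converges there if $\gamma J$ has spectral radius below one, which corresponds to the condition $\sigma|\gamma|<1$ of Ref. [3].

## III. Setup

### A. Generating functional

Define

$$
A_{ij}=\int dt\,\tilde x_i(t)\phi_j(t),\qquad B_i=\int dt\,ds\,\Delta(t-s)\,\tilde x_i(t)\tilde x_i(s).
$$

The response-field formalism [10, 11], with $\tilde x=i\hat x$, gives the series

$$
\langle\mathcal O\rangle=\Big\langle\mathcal O\,\exp\Big(\lambda\sum_{i,j}J_{ij}A_{ij}-\frac{\lambda^2}{2}\sum_iB_i\Big)\Big\rangle_0 . \tag{9}
$$

This is the expansion used in Ref. [3], with its terms grouped by powers of $\lambda$. On the right, the sites are independent copies of Eq. (2). The derivatives act by $\delta x_i(t)/\delta\xi_j(s)=\delta_{ij}\,r(t-s)$, and $r(0)=0$ is the Itô convention.

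We need four properties of $\langle\cdot\rangle_0$.

1. **Factorization and parity.** The sites are independent and identical. A single-site average of an odd number of factors is zero.
2. **Causality.** A product of fields $\tilde x$ and $\phi$ has zero average if it contains some $\tilde x(s)$ but no $\phi(t)$ with $t>s$.
3. **Self-consistency.** $\sigma^2\langle\phi(t)\phi(s)\rangle_0=\Delta(t-s)$.
4. **Convergence.** The average of $\mathcal O$ times any monomial in the $A_{ij}$ and $B_i$ is an absolutely convergent integral, bounded uniformly in the external times.

Parity holds because $x$ is a centered Gaussian process, the functions are odd, and each derivative reverses parity. Causality holds because $r(t)=0$ for $t\le0$. Self-consistency is Eq. (2), and convergence is proved in the Appendix.

We call any linear functional with these four properties *admissible*. Equation (9) defines a series for every admissible functional. Sections III B and V A–C apply to all of them.

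### B. Diagram definitions

Put $\epsilon=\lambda/\sqrt N$ and divide each counterterm $B_i$ equally among the $N$ synapses onto neuron $i$. The exponential in Eq. (9) becomes

$$
\prod_{i,j}\exp\Big(\epsilon X_{ij}A_{ij}-\frac{\epsilon^2}{2}B_i\Big). \tag{10}
$$

Expand each factor, and split each power $X_{ij}^k$ into its mean and its centered part. Omitting indices, a factor reads

$$
1+\epsilon\,XA+\frac{\epsilon^2}{2}(X^2-\sigma^2)A^2+\frac{\epsilon^2}{2}(\sigma^2A^2-B)+\cdots . \tag{11}
$$

Each term other than $1$ has the form $\epsilon^d\,y\,V$, and we call $d\ge1$ its *weight*. Here $V$ is a fixed linear combination of monomials $A_{ij}^kB_i^l$ with $k+2l=d$. The scalar $y$ is either a centered power of $X_{ij}$ or a bounded constant, and we call the term *random* or *deterministic* accordingly.

There are finitely many terms of each weight. The only term of weight one is random. The only deterministic term of weight two is the last one displayed in Eq. (11).

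To multiply out Eq. (10), we choose one term for each ordered pair $(i,j)$. If the choice is not $1$, we draw an edge $j\to i$ carrying that term. The result is a *diagram*. Loops are allowed, but each ordered pair carries at most one edge.

The vertices of a diagram are the endpoints of its edges together with the sites in $E\cup W$. We call the latter *roots* and all other vertices *internal*. The *degree* of a vertex is the total weight of the edges that meet it, with loops counted twice. A diagram of order $\lambda^n$ has total weight $n$, so

$$
\sum_v\deg v=2n. \tag{12}
$$

Erasing the labels of the internal vertices leaves the *shape* of the diagram. There are finitely many shapes at each order. The diagrams of one shape contribute $\lambda^nKZ$ to Eq. (9), where

$$
K=\Big\langle\mathcal O\prod_{\text{edges}}V\Big\rangle_0,\qquad
Z=N^{-n/2}\sum_{\text{diagrams of this shape}}\ \prod_{\text{edges}}y . \tag{13}
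$$

The factor $K$ is bounded and does not depend on $N$, $J$ or the labels. The factor $Z$ does not depend on the times.

## IV. Sketch of the proof

By Eq. (12), the factor $N^{-n/2}$ assigns a cost $N^{-\deg v/4}$ to each vertex $v$. Summing over the label of an internal vertex gains $N^{1/2}$ if the vertex meets a random edge, and $N$ otherwise. These gains are offset at degree two and degree four, respectively.

The only vertex that could gain more than it costs is therefore one that meets a single deterministic edge of weight two. Such a vertex gives zero by causality or self-consistency. This one observation replaces the cancellation of rainbows.

In a leading diagram every vertex must then have its smallest allowed degree, which leaves disjoint paths joining the odd roots in pairs. A path has only two factors at each vertex, so it takes the same value in a Gaussian theory with the same two-point averages.

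## V. Proof

### A. Vanishing diagrams

**Lemma 1.** *A shape with $K\neq0$ has the following properties.*

*(i) A vertex has odd degree if and only if it belongs to $W$.*

*(ii) Every connected component contains a root.*

*(iii) An internal vertex that meets only deterministic edges has degree at least four.*

*Proof.* (i) A monomial $A_{ij}^kB_i^l$ of weight $d$ places $d$ fields at $i$ and $k\equiv d\pmod 2$ fields at $j$. The number of fields that the edges place at a vertex thus has the parity of its degree. The claim follows from property 1.

(ii) The factor $K$ is a product over components. In a component without roots, every field sits at an integration time, and every integration time carries a $\tilde x$. The $\tilde x$ at the latest time has no later $\phi$, so the integrand vanishes by causality.

(iii) The degree is positive and even, so we need only exclude degree two. Deterministic edges have weight at least two. A vertex of degree two therefore meets exactly one edge, which is not a loop and carries $\frac12(\sigma^2A_{ij}^2-B_i)$. If the vertex is $i$, its average is $\langle\tilde x\tilde x\rangle_0=0$. If it is $j$, averaging over that site turns $\sigma^2A_{ij}^2$ into $B_i$ by self-consistency, and the edge vanishes. ∎

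By (i) and Eq. (12), every diagram vanishes when $|W|$ is odd. From now on $|W|$ is even.

### B. Large-$N$ analysis

**Lemma 2.** *Suppose a shape of order $n$ has $u$ internal vertices that meet a random edge and $u'$ other internal vertices. Then $Z=O(N^{u/2+u'-n/2})$.*

*Proof.* For even $p$, expand $\langle Z^p\rangle_J$ as $N^{-np/2}$ times a sum over $p$-tuples of diagrams. Each summand is bounded by the moment assumption.

A diagram uses each ordered pair at most once, and the $X_{ij}$ are independent. A summand therefore vanishes unless every ordered pair that carries a random edge does so in at least two of the diagrams.

In a nonzero summand, consider the $pu$ internal vertices that meet random edges. Every label that occurs among them occurs at least twice, so they use at most $pu/2$ labels. The other internal vertices use at most $pu'$ labels. Hence there are at most $cN^{pu/2+pu'}$ nonzero summands. Taking the $p$th root proves the lemma. ∎

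### C. Leading order diagrams

A *path system* is a diagram whose edges all have weight one and form vertex-disjoint paths that join the sites of $W$ in pairs and avoid $E$. The edges may point in either direction along a path.

**Proposition.** *For every admissible functional,*

$$
\langle\mathcal O\rangle=\mathcal P\prod_{e\in E}\langle F_e\rangle_0+O\big(N^{-|W|/4-1/2}\big). \tag{14}
$$

*The series $\mathcal P$ is $O(N^{-|W|/4})$, and it equals $1$ if $W$ is empty. It depends on the functional and the observables only through $R$, $C$, and the functions $D,P$ of the odd roots.*

*Proof.* Take a shape with $K\ne0$, and define

$$
d_0(v)=\begin{cases}
0,& v\in E,\\
1,& v\in W,\\
2,& v\text{ is internal and meets a random edge},\\
4,& v\text{ is any other internal vertex}.
\end{cases}
$$

By Lemma 1, each excess $\deg v-d_0(v)$ is a nonnegative even integer. Since $\sum_vd_0(v)=|W|+2u+4u'$, Eq. (12) turns the exponent of Lemma 2 into

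$$
\frac u2+u'-\frac n2=-\frac{|W|}{4}-\frac14\sum_v\big(\deg v-d_0(v)\big). \tag{15}
$$

Thus every shape is $O(N^{-|W|/4})$, and a shape with any positive excess is $O(N^{-|W|/4-1/2})$.

Suppose every excess is zero. The roots in $E$ are then isolated, and each root in $W$ meets a single edge of weight one. Such an edge is random. If it leads to an internal vertex, that vertex has degree two, so it meets exactly one further edge, again of weight one. Continuing in this way, we trace a path that ends at another root in $W$. By Lemma 1(ii) there are no other components, so the shape is a path system.

In a path system, each $e\in E$ contributes $\langle F_e\rangle_0$. Each root in $W$ contributes its $D$ or $P$. Each internal vertex contributes $R$, $C$ or $\langle\tilde x\tilde x\rangle_0=0$. Let $\mathcal P$ be the sum over path systems with the factors $\langle F_e\rangle_0$ removed. It has all the stated properties. ∎

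Taking $E=\{a\}$ and $W=\emptyset$ proves Eq. (4).

### D. Resummation in a Gaussian theory

We now define a second functional $\langle\cdot\rangle_0^*$. At each site it acts on the fields $\tilde x(t)$ and $\phi(t)$, and on one new symbol for each odd local observable under consideration. Each such symbol counts as a single factor.

The average of two factors at the same site is defined to be their mean-field average $\langle\cdot\rangle_0$. The average of two factors at different sites is zero. Longer products are evaluated by Wick's rule. This definition is algebraic and needs no positivity.

The new functional is admissible. Properties 1 and 3 hold by construction. Property 2 holds because $\tilde x(s)$ has zero contraction with any $\tilde x$ and with $\phi(t)$ for $t\le s$. Property 4 is checked in the Appendix. Let $\langle\cdot\rangle^*$ denote the resulting series (9).

**Lemma 3.** *The average $\langle\cdot\rangle^*$ of a product of observable symbols obeys Wick's rule exactly, and $\langle F_aF'_b\rangle^*=\Gamma_{ab}$ for all $a,b$.*

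*Proof.* Expand the exponential in Eq. (9) directly. Each insertion $\lambda J_{ij}A_{ij}$ or $-\frac12\lambda^2B_i$ has two legs, and each symbol has one. A complete contraction therefore consists of closed cycles and of chains that join the symbols in pairs.

A closed cycle vanishes by causality, applied to its latest $\tilde x$. For chains, the factor $1/(k!\,l!\,2^l)$ in the expansion cancels the permutations of the $k$ insertions of $A$, of the $l$ insertions of $B$, and of the two legs of each $B$. All site indices are summed freely, so the sums over different chains factorize. This proves Wick's rule.

Now read a chain from $F_a$ to $F'_b$. Call an insertion of $A$ *forward* if the chain enters it through $\tilde x$, and *backward* if it enters through $\phi$. The chain leaves a backward insertion, or an insertion of $B$, through $\tilde x$. Since $\langle\tilde x\tilde x\rangle_0=0$, only a backward insertion can follow.

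A chain thus consists of some forward insertions, at most one $B$, and some backward insertions, in that order. Summing the geometric series gives five cases.

| Insertions | Sum of chains |
|---|---|
| none | $\langle FF'\rangle_0\,I$ |
| forward only | $DMP'^\top$ |
| backward only | $PM^\top D'^\top$ |
| forward and backward, no $B$ | $DMCM^\top D'^\top$ |
| one $B$ | $-\lambda^2DU\Delta U^\top D'^\top$ |

These are the five terms of Eq. (3). ∎

We can now finish the proof. Apply the Proposition to both functionals with the same roots, taking $F_e=1$ at the even roots of the Gaussian theory. The functions $R,C,D,P$ agree, so the two series $\mathcal P$ are identical. Eliminating $\mathcal P$ and using Lemma 3 gives

$$
\langle\mathcal O\rangle=\prod_{e\in E}\langle F_e\rangle_0\sum_\pi\prod_{\{a,b\}\in\pi}\Gamma_{ab}+O\big(N^{-|W|/4-1/2}\big), \tag{16}
$$

where each $\Gamma_{ab}$ is built from the observables at $a$ and $b$.

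The case $E=\emptyset$, $W=\{a,b\}$ is Eq. (5) for $a\ne b$. The Proposition also shows that $\Gamma_{ab}=O(N^{-1/2})$ in this case. For $a=b$, the product $F_aF_a'$ is even in both theories. By the Proposition, $\langle F_aF_a'\rangle$ and $\Gamma_{aa}$ both equal $\langle FF'\rangle_0+O(N^{-1/2})$, which completes Eq. (5).

Finally, in Eq. (16) replace each $\langle F_e\rangle_0$ by $\langle F_e\rangle$ and each $\Gamma_{ab}$ by $\langle F_aF_b\rangle$. By Eqs. (4) and (5), each replacement costs $O(N^{-|W|/4-1/2})$. This gives Eq. (6) and proves the theorem. ∎

### E. Two-point functions in frequency space

It remains to put Eq. (3) into the forms of Ref. [3]. Fourier transform in the external times. By stationarity, the frequencies in $F$ sum to some $\omega$ and those in $F'$ sum to $-\omega$. We omit the delta function that enforces this. Convolutions become multiplications at frequency $\omega$, and $U^\top,M^\top$ become $U^\dagger,M^\dagger$. We use the identities

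$$
RM=U-I,\qquad U+U^\dagger-I=UU^\dagger-|R|^2MM^\dagger ,
$$

the second of which follows from the first.

For $a\neq b$ and $\gamma\neq0$, put $h=CDD'/|R|^2$. Substituting $M=(U-I)/R$ and $\Delta=\sigma^2C$ into Eq. (3) gives

$$
\Gamma_{ab}=\Big[\Big(\frac{DP'}{R}-h\Big)U+\Big(\frac{PD'}{\bar R}-h\Big)U^\dagger+h\,\big(1-\lambda^2\sigma^2|R|^2\big)UU^\dagger\Big]_{ab}.
$$

At $\lambda=1$ this is the general two-point formula of Ref. [3]. The following special cases hold for any $\gamma$ and include the diagonal.

If both observables are $\phi$, then $D=R$, $D'=\bar R$ and $P=P'=C$. Hence

$$
\Gamma=C\,(U+U^\dagger-I)+C|R|^2MM^\dagger-\lambda^2\sigma^2C|R|^2UU^\dagger=C\,(1-\lambda^2\sigma^2|R|^2)\,UU^\dagger .
$$

If both observables are $x$, then $D=r=1/(1+i\omega)$ and $D'=\bar r$. Gaussian integration by parts gives $P=P'=\gamma C_0^x$. Hence

$$
\begin{aligned}
\Gamma&=C_0^x\,(U+U^\dagger-I)+|r|^2\big(CMM^\dagger-\lambda^2\Delta UU^\dagger\big)\\
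&=|r|^2\,(C-\gamma^2C_0^x)\,MM^\dagger+\big(C_0^x-\lambda^2|r|^2\Delta\big)UU^\dagger .
\end{aligned}
$$

Equation (2) gives $C_0^x=|r|^2(\Delta+G)$, and Eq. (7) follows.

If $F$ is $\phi$ or $x$ and $F'=\tilde x$, then $D'=0$, $P'=R$ and $\langle FF'\rangle_0=D$. Hence $\Gamma=D(I+RM)=DU$, which is Eq. (8).

## VI. Conclusion

The fixed-connectivity formulae follow from the degree identity (15). Once each synapse carries its share of the counterterm, no internal vertex can increase the order of a diagram, and each odd root costs at least $N^{-1/4}$. The diagrams that attain this bound cannot distinguish the network from a Gaussian theory. This accounts for both Wick's rule and the resolvents. A bound on the remainder that is uniform in the order of the expansion would require a further argument.

## Appendix: Time integrals

**Convergence.** Consider the average of $\mathcal O$ times a monomial in the $A_{ij}$ and $B_i$. Each integration time $s$ carries exactly one $\tilde x(s)$. By Leibniz's rule, the integrand is a finite sum of terms in which each $\tilde x(s)$ differentiates one factor $g_\mu(x(t))$ or $\phi(x(t))$ and produces $r(t-s)$. Call $t$ the *parent* of $s$.

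Everything else in such a term is bounded uniformly in the times. This covers the kernels $\Delta$, the factors $r$ produced by external derivatives, and, by Hölder's inequality, the Gaussian average of the differentiated functions.

In a nonzero term each parent is strictly later than its child. The integration times therefore form trees rooted at the external times. Integrating from the leaves with $\int r=1$ bounds the term by a constant.

The same argument applies to $\langle\cdot\rangle_0^*$. There each $\tilde x(s)$ contracts either with some $\phi(t)$, giving $\gamma\,r(t-s)$, or with a symbol $F$, giving $|D(s)|\le c\sum_\mu r(t_\mu-s)$. All other contractions are bounded.

**Estimates at fixed frequency.** Suppose that $C_0^x$ is integrable and that $\mathcal O$ consists of two factors, at times $t$ and $t'$. At each order, the error in Eq. (5) is a finite sum of terms $K(t-t')Z$ from the two theories. It suffices to show that each $K$ is integrable, since its Fourier transform is then bounded.

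We use Price's theorem [12]. Let $Y,Y'$ be jointly Gaussian centered vectors, and let $\langle\cdot\rangle_\theta$ denote the law in which their cross-covariances are multiplied by $\theta\in[0,1]$. For smooth $\Psi,\Psi'$ with polynomially bounded derivatives,

$$
\partial_\theta\langle\Psi(Y)\Psi'(Y')\rangle_\theta=\sum_{\alpha,\beta}\langle Y_\alpha Y'_\beta\rangle_{1}\,\langle\partial_\alpha\Psi\,\partial_\beta\Psi'\rangle_\theta .
$$

If $\Psi$ is odd, the average vanishes at $\theta=0$, and integration over $\theta$ gives

$$
|\langle\Psi\Psi'\rangle_1|\le c\sum_{\alpha,\beta}|\langle Y_\alpha Y'_\beta\rangle_1| . \tag{17}
$$

In particular, $C$, $\Delta$ and every $\langle g_\mu(x(t))g_\nu(x(s))\rangle_0$ are integrable. In the Gaussian theory, each nonzero contraction in $K$ is a single chain. It is therefore a convolution of integrable functions, and is integrable.

In the original theory, take one term of the Leibniz expansion and fix the difference between each integration time and its parent. There are three cases.

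- One external factor is $\tilde x(t')$. It produces $r(s-t')$ for some $s$ in the tree rooted at $t$, and this is integrable in $t-t'$. (If both external factors are derivatives, $K=0$.)
- Neither external factor is a derivative, and some kernel $\Delta$ joins the two trees. This kernel is integrable in $t-t'$.
- Neither external factor is a derivative, and no kernel $\Delta$ joins the trees. If the first tree contains $k$ insertions of $A$ and $l$ of $B$, it has $k+1$ odd functions and $k+2l$ derivatives. Their product is odd under $x\to-x$. Equation (17) then bounds the average by a finite sum of translates of $|C_0^x|$.

In each case the integral over $t-t'$ is bounded independently of the fixed differences. Integrating over those differences with $\int r=1$ completes the proof.
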